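# Monophily Has a Sharp Threshold: Optimal Label Propagation for Homophilous and Heterophilous Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable node classifiers such as GLINKX rely on *monophily*, the tendency of a node's neighbors to agree with one another, and exploit it by propagating short label messages. We determine what such propagations can achieve in a sparse directed two-class model in which every node has its own Beta-distributed preference over labels. Let $d$ be the mean in-degree, $h$ the homophily and $\mu$ the monophily. We prove that (i) classification from a vanishing fraction of labels is possible if and only if $d(h^2+\mu)>1$, for all parameter values. We also prove that (ii) a constant number of propagations of scalar messages comes arbitrarily close to the Bayes classifier that sees the whole graph. This holds at every degree if preferences are bounded by $1/\sqrt2$, and without that bound if the mean number of labeled neighbors exceeds an absolute constant. Both results rest on (iii) a new correlation inequality for Pólya urns.

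## 1 Introduction

Node classification methods are usually designed around the relation between the labels of adjacent nodes. A graph is *homophilous* if these labels tend to agree and *heterophilous* if they tend to differ.

When all nodes of a class link in the same way, the limits of classification are well understood. The symmetric two-class stochastic block model (SBM) has a sharp threshold for recovering labels (Decelle et al., 2011; Massoulié, 2014; Mossel et al., 2015; 2018). Once some labels are revealed, local message passing is optimal in that model (Yu & Polyanskiy, 2022).

In many real networks, however, nodes of the same class have very different preferences. Altenburger & Ugander (2018) named this *monophily* and modeled it with Beta distributions. Their experiments show that it makes labels predictable even when adjacent labels are uncorrelated. LINKX (Lim et al., 2021) uses this signal through adjacency embeddings. GLINKX (Papachristou et al., 2022) uses it through *monophilous label propagation* (MLaP): labels travel forward along edges, each node estimates the label distribution of its in-neighbors, and that estimate travels back.

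The authors of GLINKX argue that a scalable method should compute at node level, propagate a constant number of times, and send small messages. Their analysis compares particular estimators and training schemes. It leaves open how much monophily is needed, and how much accuracy these restrictions cost.

**Goal & Contribution:** We address both questions in a directed model of monophily. Our results are (i) a *sharp threshold* $d(h^2+\mu)=1$, above which iterated MLaP succeeds with any positive fraction of labels, and at or below which every method fails as that fraction vanishes (Thm. 2); (ii) *Bayes optimality* of iterated MLaP in four regimes, with a number of rounds that depends only on the label rate and the target accuracy (Thm. 3); and (iii) a *correlation inequality*, which says that evidence never strengthens the dependence among a node's label and the labels it attracts (Thm. 1).

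## 2 Preliminaries

### 2.1 Notation

The graph $G=([n],E)$ is directed, and distances ignore direction. Matrices and vectors are bold. We write $\preceq$ for the positive semidefinite order, $\le$ for the entrywise order, and $\circ$ for the entrywise product. The *odds ratio* of two random signs with joint law $p$ is $p_{++}p_{--}/(p_{+-}p_{-+})$.

### 2.2 The Preference Model

Fix $d,a,b>0$ and $\gamma\in(0,1]$. Node $i$ has a uniform label $y_i\in\{\pm1\}$ and a preference $\theta_i=y_i(2B_i-1)$, where $B_i\sim\mathrm{Beta}(a,b)$. All the $y_i$ and $B_i$ are independent. Let $\pi$ be the law of the *state* $(y_i,\theta_i)$. Given the states, edges appear independently with

$$\Pr[(j,i)\in E]=\frac dn\,(1+\gamma\,\theta_i y_j),\qquad j\ne i.$$

The labels of the in-neighbors of $i$ thus have limiting distribution $(1\pm\gamma\theta_i)/2$. This is the neighbor distribution that GLINKX estimates. The parameter $\gamma$ allows a fraction $1-\gamma$ of the edges to ignore preferences.

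### 2.3 Node Classification

Each node belongs to $V_{\text{train}}$, and reveals its label, independently with probability $\varepsilon\in(0,1/2]$.

Nodes may also carry features, independent given the states, with density $g_{\mathbf x}(y)L_{\mathbf x}(\theta)$. We assume that $L_{\mathbf x}$ is positive and log-concave on $(-1,1)$. We also assume that negating $(y,\theta)$ acts on the feature law by an involution of the feature space. An example is $\mathbf x=y\mathbf u+\theta\mathbf w+\mathcal N(\mathbf 0,\mathbf I)$ with $\mathbf u\perp\mathbf w$.

The *data* $\xi_i$ of node $i$ are its features and, if revealed, its label. Their likelihood is denoted by $\ell_i(y,\theta)$. We measure their strength by

$$\eta=\max\Big\{\mathbb E\big[\mathbb E[y\mid\xi]^2\big],\ \mathbb E\big[\mathbb E[\theta\mid\xi]^2\big]/\mathbb E[\theta^2]\Big\}.$$

Without features, $\eta=\varepsilon$. The *Bayes error* is

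$$\mathrm{Err}^*=\liminf_{n\to\infty}\ \inf_{\hat y_1}\ \Pr[\hat y_1\neq y_1\mid 1\notin V_{\text{train}}].$$

The infimum is over all functions of $G$ and all node data, with no limit on computation.

### 2.4 Homophily, Heterophily & Monophily

***Homophily and Heterophily:*** The labels at the two ends of an edge have limiting correlation $h=\gamma\,\mathbb E[y\theta]$. The graph is homophilous if $h>0$ and heterophilous if $h<0$.

***Monophily:*** The labels of two in-neighbors of the same node have limiting correlation $\mu=\gamma^2\,\mathbb E[\theta^2]$. As $a,b$ vary, $(h,\mu)$ takes every value with $h^2<\mu<\gamma^2$. The SBM is the limit $\mu\to h^2$. The quantity that governs the model is

$$\Lambda=d\,(h^2+\mu).$$

## 3 Method

### 3.1 Components & Motivation

An edge $(j,i)$ couples only $y_j$ and $\theta_i$. The natural forward message is therefore an estimate of $y_j$, and the natural backward message is an estimate of $\theta_i$. These are the two passes of MLaP. We modify them in three ways: (i) estimates are posterior means, (ii) a message omits the information that arrived on its own edge, and (iii) the passes are repeated. The result is belief propagation for the preference model.

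### 3.2 Iterated MLaP

> **Algorithm 1.** Every edge $(j,i)$ holds two numbers $m^{\to}_{ji}$ and $m^{\leftarrow}_{ji}$, initially $0$. The *belief* of node $i$ is the law proportional to
> $$\pi(dy,d\theta)\,\ell_i(y,\theta)\prod_{j:(j,i)\in E}(1+\gamma\theta\, m^{\to}_{ji})\prod_{k:(i,k)\in E}(1+\gamma y\, m^{\leftarrow}_{ik}).$$
> Repeat $R$ times, simultaneously on all edges:
> 1. **Forward:** set $m^{\to}_{ji}$ to the mean of $y$ under the belief of $j$, with the factor of $(j,i)$ omitted.
> 2. **Backward:** set $m^{\leftarrow}_{ji}$ to the mean of $\theta$ under the belief of $i$, with the factor of $(j,i)$ omitted.
>
> Return, for each node, a most likely label under its belief.

Let $\mathrm{Err}_R$ be the limit, as $n\to\infty$, of the error of Alg. 1 on an unlabeled node.

***Scalability:*** A round sends one scalar in each direction of each edge. Features never leave their node.

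### 3.3 Theoretical Analysis

All proofs are in App. B.

***A Single Node:*** Evidence about a node might reveal that it has an extreme preference. One could then expect it to transmit more information than $h$ and $\mu$ suggest. Our first result rules this out for Beta preferences.

**Theorem 1.** *Let $\nu\propto\pi(dy,d\theta)\,g(y)L(\theta)$, where $g>0$ and $L$ is positive and log-concave on $(-1,1)$. Given $(y,\theta)$, let $\omega,\omega'$ be independent signs with mean $\theta$. Let $(\sigma,\tau)$ be $(y,\omega)$ or $(\omega,\omega')$, and put $r=\mathbb E_\pi[\sigma\tau]$. Then:*

1. *The log odds ratio of $(\sigma,\tau)$ under $\nu$ lies between $0$ and $4\operatorname{artanh}r$, its value under $\pi$.*
2. *We have $r\operatorname{Cov}_\nu(\sigma,\tau)\ge0$ and $|\operatorname{Cov}_\nu(\sigma,\tau)|\le|r|\min\{\operatorname{Var}_\nu\sigma,\operatorname{Var}_\nu\tau\}$. This remains true after reweighting by $1+x\tau$ for any $|x|<1$.*

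***The Threshold:*** The next result locates the transition for every degree, every Beta law and every $\gamma$.

**Theorem 2.** *The following hold for all $d,a,b,\gamma$ and $\varepsilon$.*

1. *If $\Lambda>1$, then $\ \mathrm{Err}_R\le\dfrac1{1+\Lambda}+\dfrac3\varepsilon\Lambda^{1-R}$.*
2. *If $\Lambda\le1$, then $\ \mathrm{Err}^*\ge\frac12-\sqrt2\,\eta^{1/4}$.*
3. *If $\Lambda>1$, then $\ \mathrm{Err}_R\ge\frac12-\frac12\sqrt{2\eta(R+1)\Lambda^R}$.*

*In particular, without features, $\mathrm{Err}^*\to1/2$ as $\varepsilon\to0$ if and only if $d(h^2+\mu)\le1$.*

We can write $\Lambda=2dh^2+d(\mu-h^2)$. The first term is the signal-to-noise ratio of an SBM with the same total degree and homophily. The second is the gain from variation in preferences, and it can exceed $1$ even when $h=0$.

For fixed $\Lambda>1$ and no features, parts 1 and 3 show that a constant advantage over guessing takes $(1+o(1))\log(1/\varepsilon)/\log\Lambda$ rounds as $\varepsilon\to0$. The proof of part 1 uses only the sign symmetry and second moments of $\pi$. Among preference laws with given $h$ and $\mu$, the Beta law therefore needs the largest degree.

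***Bayes Optimality:*** We now compare Alg. 1 with all classifiers.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Suppose that at least one of these conditions holds:*

1. $\Lambda\le1$;
2. $\Lambda\ge30$;
3. $\gamma^2\le1/2$;
4. $d\varepsilon\ge C_0$.

*Then for every $\delta\in(0,1)$ and every $R\ge C_0\,\varepsilon^{-1}\log\frac1{\varepsilon\delta}$, we have $\mathrm{Err}_R\le\mathrm{Err}^*+\delta$.*

Condition 3 alone covers every degree, every label rate and every pair $h^2<\mu<1/2$, including parameters arbitrarily close to the threshold. Condition 4 covers the undamped model $\gamma=1$.

The difficult range is just above the threshold, and the idea there is as follows. Unused information passes through a node with a weight equal to a squared posterior covariance. Thm. 1 replaces one of the two factors by the prior covariance. The other factor averages to an estimation error, which is at most the error of a linear estimator. The recursion satisfied by that linear error then forces a contraction.

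### 3.4 Positional Embeddings

A positional embedding is a function of $G$, so it cannot improve on $\mathrm{Err}^*$. Under the conditions of Thm. 3, no embedding or deeper architecture improves on Alg. 1 by more than $\delta$ in the limit. Embeddings may still save rounds, since part 3 of Thm. 2 concerns only local propagation.

## 4 Limitations & Conclusions

***Limitations:*** The model has two balanced classes, and Alg. 1 is given its parameters. In the undirected model of Altenburger & Ugander, the preferences of both endpoints act on an edge, and our results do not cover that model. Thm. 2 has no restriction on parameters. Thm. 3 leaves open the region where $\gamma^2>1/2$, $1<\Lambda<30$ and $d\varepsilon<C_0$ all hold.

***Conclusion:*** Homophily and monophily enter the threshold through the single number $d(h^2+\mu)$. Constant-round propagation of scalar messages reaches this threshold, and outside the region just described it also approaches the Bayes error.

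---

# Supplementary Material

## A Model Addendum

### A.1 The Local Limit

Write a state as $\mathbf z=(z_1,z_2)=(y,\theta)$, and put $k'=3-k$ for $k\in\{1,2\}$.

Consider the following random tree. The root has state $\mathbf z\sim\pi$. Every vertex has independent $\mathrm{Poisson}(d)$ numbers of children of *type 1* (out-neighbors) and *type 2* (in-neighbors). A type-$k$ child of a vertex in state $\mathbf z$ has a state $\boldsymbol\zeta$ with density $1+\gamma z_k\zeta_{k'}$ relative to $\pi$. Node data are drawn as in the graph.

Let $\mathcal F_R$ be generated by the tree and its data up to depth $R$. Let $\mathcal F_R^+$ contain, in addition, the states at depth $R$. For the root, set

$$M_{R,j}=\mathbb E[z_j\mid\mathcal F_R],\qquad M^+_{R,j}=\mathbb E[z_j\mid\mathcal F_R^+].$$

Let $\mathcal U$ be the event that the root is unlabeled.

**Lemma 1.** *For $R\ge1$,*

$$\mathrm{Err}_R=\tfrac12-\tfrac12\mathbb E\big[|M_{R,1}|\ \big|\ \mathcal U\big],\qquad \mathrm{Err}^*\ge\tfrac12-\tfrac12\mathbb E\big[|M^+_{R,1}|\ \big|\ \mathcal U\big].$$

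*Proof.* We follow the usual argument for the SBM (Mossel et al., 2015). Let $I$ be the set of nodes at distance less than $R$ from node 1. Let $H$ consist of node 1 and the edges touching $I$.

Fix a rooted directed tree of depth at most $R$ on $N$ given nodes, together with their states. Since $\mathbb Ey=\mathbb E\theta=0$, each other node independently has no edge to or from the interior $I$ of this tree with probability $1-2d|I|/n+O(n^{-2})$. So $H$ equals this tree with probability

$$(d/n)^{N-1}\big(e^{-2d|I|}+o(1)\big)\prod_{(j,i)}(1+\gamma\theta_iy_j),$$

where the product is over its edges. Summing over copies in $[n]$ gives, in the limit, the density of the random tree. By Scheffé's lemma, $H$ with its states and data converges in total variation. When $H$ is a tree, Alg. 1 computes $M_{R,1}$ by the recursion (1) below. This proves the first claim.

For the second, also reveal all states outside $I$. When $H$ is a tree, the posterior of the states in $I$ is the tree posterior given $\mathcal F_R^+$, reweighted by the probabilities of the non-edges touching $I$. If $H$ has at most $N$ nodes, the logarithm of this weight is

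$$-2d|I|+O_{d,N}\Big(\tfrac1n\Big|\sum_jy_j\Big|+\tfrac1n\Big|\sum_j\theta_j\Big|+\tfrac1n\Big),$$

with sums over $j\notin I$, uniformly in the states in $I$. The error term tends to $0$ in probability, and the size of $H$ is tight. The two posteriors therefore agree asymptotically in total variation. ∎

### A.2 The Posterior at the Root

Suppose a type-$k$ child of the root is observed through $\mathcal F_R$ or $\mathcal F_R^+$ of its own subtree. Its *message* $m$ is $M_{R,k'}$ or $M^+_{R,k'}$, computed in that subtree. Given the root state, this observation has density $1+\gamma z_km$ relative to its unconditional law. The root posterior is therefore

$$\nu(d\mathbf z)\propto\pi(d\mathbf z)\,\ell(\mathbf z)\prod_{k=1}^2\ \prod_{\text{type-}k\text{ children}}(1+\gamma z_km).\tag{1}$$

By sign symmetry, all message laws are symmetric about $0$. Type-1 messages lie in $(-1,1)$. The law (1) has the form required in Thm. 1, except that $g$ may vanish at one point. The covariance bounds extend to that case by continuity.

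We write $\hat z_j$ and $C_{jk}$ for the means and covariances under $\nu$, and $\Sigma_{jk}=\mathbb E_\pi[z_jz_k]$. Put $v_1=1$ and $v_2=v=\mathbb E\theta^2$, and normalize:

$$V_{jk}=\frac{C_{jk}}{\sqrt{v_jv_k}},\qquad \Gamma_{jk}=\frac{\Sigma_{jk}}{\sqrt{v_jv_k}},\qquad q_{R,j}=\frac{\mathbb E M_{R,j}^2}{v_j},\qquad q^+_{R,j}=\frac{\mathbb E (M^+_{R,j})^2}{v_j}.$$

With $c=h/\sqrt\mu\in(-1,1)$ and $D=d\mu=d\gamma^2v_kv_{k'}$, we have

$$\boldsymbol\Gamma=\begin{pmatrix}1&c\\c&1\end{pmatrix},\qquad\Lambda=D(1+c^2).$$

The sequence $q_{R,j}$ is nondecreasing in $R$, with $q_{0,1}\ge\varepsilon$ and $\max_jq_{0,j}=\eta$. By the Markov property, $M^+_{R,j}$ is also the conditional mean given the whole tree, all data, and all states at depth at least $R$. Hence $q^+_{R,j}$ is nonincreasing.

## B Proofs

### B.1 Proof of Thm. 1 (Correlation Inequality)

Regard $L$ as a function of $p=(1+\theta)/2\in(0,1)$. It is continuous and bounded. For $B\sim\mathrm{Beta}(s,t)$, define the posterior odds

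$$\Omega(s,t)=\frac{\mathbb E[B\,L(B)]}{\mathbb E[(1-B)L(B)]}.$$

**Lemma 2.** *If $s+t=s'+t'$ and $s\le s'$, then $\ 1\le\dfrac{\Omega(s',t')}{\Omega(s,t)}\le\dfrac{s'/t'}{s/t}$.*

*Proof.* Passing from $(s,t)$ to $(s',t')$ multiplies the density by an increasing function, which gives the lower bound.

For the upper bound, start a Pólya urn with weights $(s,t)$. Let $Z_N(s,t)$ be the expectation of $L$ at the proportion of the first color after $N$ draws. Then

$$Z_0(s,t)=L\Big(\frac s{s+t}\Big),\qquad Z_{N+1}(s,t)=\frac{sZ_N(s+1,t)+tZ_N(s,t+1)}{s+t}.$$

The proportion converges almost surely to a $\mathrm{Beta}(s,t)$ variable. Hence

$$\rho_N(s,t):=\frac{Z_N(s+1,t)}{Z_N(s,t+1)}\longrightarrow\frac ts\,\Omega(s,t).$$

It suffices to show that $\rho_N$ is nonincreasing in $s$ on every segment $s+t=K$. For $N=0$, this is the log-concavity of $L$.

Assume it for $N$, and put $u=\rho_N(s+1,t)$ and $w=\rho_N(s,t+1)$. Then $u\le w$, and both are nonincreasing along the segment. The recursion gives

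$$\rho_{N+1}(s,t)=F(s,u,w):=w\,\frac{K+1+(s+1)(u-1)}{K+1+s(w-1)}.$$

For $0<s<K$, the function $F$ is increasing in $u>0$ and in $w>0$. Also,

$$\partial_s\log F=\frac{u-1}{K+1+(s+1)(u-1)}-\frac{w-1}{K+1+s(w-1)}.$$

For $x>-1$ and $0<\lambda<K+1$, the function $x/(K+1+\lambda x)$ is increasing in $x$ and nonincreasing in $\lambda$. So $\partial_sF\le0$ when $u\le w$. If $u',w'$ are the values at $s'\ge s$, then $F(s',u',w')\le F(s',u,w)\le F(s,u,w)$. ∎

Replacing $y$ by $-y$ exchanges $a$ and $b$, so assume $a\ge b$. Under $\pi$, $p$ is $\mathrm{Beta}(a,b)$ given $y=1$ and $\mathrm{Beta}(b,a)$ given $y=-1$.

**The Pair $(y,\omega)$.** Its odds ratio is $\Omega(a,b)/\Omega(b,a)$. By Lemma 2 this lies in $[1,(a/b)^2]$, and $(a/b)^2$ is its value under $\pi$.

**The Pair $(\omega,\omega')$.** For $i=0,1,2$, let $w_y(i)=g(y)\,\mathbb E_\pi[p^i(1-p)^{2-i}L\mid y]$. Then

$$\frac{w_+(2)}{w_+(1)}=\Omega(a+1,b),\qquad\frac{w_+(1)}{w_+(0)}=\Omega(a,b+1).$$

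The same holds for $w_-$ with $a$ and $b$ exchanged. Lemma 2 gives

$$A_y:=\frac{w_y(2)w_y(0)}{w_y(1)^2}\le\alpha:=\frac{(a+1)(b+1)}{ab}.$$

It also shows that

$$k_1:=\frac{\Omega(a+1,b)}{\Omega(b+1,a)}\quad\text{and}\quad k_2:=\frac{\Omega(a,b+1)}{\Omega(b,a+1)}\quad\text{lie in }[1,\kappa],\qquad\kappa:=\frac{a(a+1)}{b(b+1)}.$$

With $u=w_+(1)/w_-(1)$, the odds ratio of $(\omega,\omega')$ is

$$A_-\frac{(1+uk_1)(1+u/k_2)}{(1+u)^2}=A_+\frac{(u+1/k_1)(u+k_2)}{(1+u)^2}.$$

Let $k=\min(k_1,k_2)$. Use the first expression if $k=k_1$ and the second otherwise. The odds ratio is then at most

$$\alpha\,\frac{(1+uk)(1+u/k)}{(1+u)^2}\le\alpha\,\frac{(1+k)^2}{4k}\le\alpha\,\frac{(1+\kappa)^2}{4\kappa}.$$

Under $\pi$ we have $A_\pm=\alpha$, $k_1=k_2=\kappa$ and $u=1$, so the last expression is the prior odds ratio. The odds ratio is at least $1$ by Cauchy–Schwarz. Finally, two uniform signs with correlation $r$ have log odds ratio $4\operatorname{artanh}r$. This proves part 1.

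**Covariances.** Write $\mathbb E_\nu[\sigma\mid\tau=\pm1]=\tanh(t\pm\beta)$, so that the log odds ratio is $4\beta$. Then

$$\frac{\operatorname{Cov}_\nu(\sigma,\tau)}{\operatorname{Var}_\nu\tau}=\frac{\sinh2\beta}{\cosh2t+\cosh2\beta}.$$

This lies between $0$ and $\tanh\beta$, hence between $0$ and $r$. The same holds with $\sigma$ and $\tau$ exchanged. Reweighting by $1+x\tau$ does not change the odds ratio. ∎

### B.2 Linear Estimation and Interpolation

Define

$$\mathbf S_R=\operatorname{diag}(s_{R,1},s_{R,2})=\operatorname{diag}(Dq_{R,2}+\varepsilon,\ Dq_{R,1}),\qquad\mathbf T_R=(\boldsymbol\Gamma^{-1}+\mathbf S_R)^{-1}.$$

**Lemma 3.**

1. *For the posterior given any observations that include $\mathcal F_{R+1}$, we have $\mathbb E\mathbf V\preceq\mathbf T_R$. In particular, $q_{R+1,j}\ge(\boldsymbol\Gamma-\mathbf T_R)_{jj}$.*
2. *Suppose the observations include the messages $m$ of type-1 children at Poisson rate $d'$, and put $s=d'\gamma^2\mathbb Em^2$. Then $\mathbb EV_{11}\le1/(1+s)$ and $\mathbb E\sqrt{V_{11}}\le e^{-s/2}$. Both bounds also hold given $\mathcal U$.*

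*Proof.* Given $\mathbf z$, the type-$k$ messages form independent Poisson processes with intensities $d(1+\gamma z_km)\,\mathrm{Law}(m)$. By symmetry, $\sum\gamma m$ has conditional mean $z_k\,d\gamma^2\mathbb Em^2$ and conditional variance $d\gamma^2\mathbb Em^2$.

Let $U_k$ be $\sqrt{v_k}$ times this sum, using the messages $M_{R,k'}$. Add $y$ to $U_1$ when the root is labeled. With $\tilde z_k=z_k/\sqrt{v_k}$, we get $\mathbb E[\mathbf U\mid\mathbf z]=\mathbf S_R\tilde{\mathbf z}$ and $\operatorname{Cov}(\mathbf U\mid\mathbf z)\preceq\mathbf S_R$. Since $\mathbf I-\mathbf T_R\mathbf S_R=\mathbf T_R\boldsymbol\Gamma^{-1}$, the estimator $\mathbf T_R\mathbf U$ of $\tilde{\mathbf z}$ has error matrix at most

$$\mathbf T_R\boldsymbol\Gamma^{-1}\mathbf T_R+\mathbf T_R\mathbf S_R\mathbf T_R=\mathbf T_R.$$

The posterior mean does at least as well in every direction, which proves part 1. The same computation with the type-1 sum alone gives $\mathbb EV_{11}\le1/(1+s)$.

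If only the type-1 messages are observed, then

$$\mathbb E\sqrt{V_{11}}=\mathbb E\prod\sqrt{1-\gamma^2m^2}=\exp\Big(-d'\,\mathbb E\big[1-\sqrt{1-\gamma^2m^2}\big]\Big)\le e^{-s/2},$$

where the product is over a Poisson process of intensity $d'\,\mathrm{Law}(m)$. Further observations decrease the left side, by concavity of $\sqrt{1-x^2}$. Neither bound in part 2 uses the root's data, so both hold given $\mathcal U$. ∎

**Adding One Child.** Multiplying $\nu$ by $1+xz_k$ changes its mass and the mean of $z_j$ to

$$Z(x)=1+x\hat z_k,\qquad M(x)=\hat z_j+xC_{jk}/Z(x).$$

For a convex function $f\ge0$ with $\mathbb E_\pi f(z_j)<\infty$, let $H_{jk}(x)$ be the even part of $Z(x)f(M(x))$.

Consider a family of experiments indexed by $t\in[0,1]$. In each, the root's data are observed. Independently, each type-$k$ child is observed in one way with probability $1-t$, giving a message distributed as $m_k$. Otherwise it is observed in a second way, giving a message distributed as $m_k^+$. Let $\mathbb E_t$ average over the resulting posterior $\nu$.

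**Lemma 4.** *With $m_k,m_k^+$ independent of $\nu$,*

$$\mathbb E_1f(\hat z_j)-\mathbb E_0f(\hat z_j)=d\sum_k\int_0^1\mathbb E_t\,\mathbb E\big[H_{jk}(\gamma m_k^+)-H_{jk}(\gamma m_k)\big]\,dt.$$

*Proof.* Use a reference law under which the root's data have their marginal law. Independently, let the messages of each type form a Poisson process of intensity $d(1-t)\mathrm{Law}(m_k)+d\,t\,\mathrm{Law}(m_k^+)$. Normalize $\int\ell\,d\pi=1$, and let $Y$ be the total mass of the right side of (1). Then $\mathbb E_tf(\hat z_j)$ is the reference expectation of $Yf(\hat z_j)$.

With $N$ children, Jensen's inequality gives $Yf(\hat z_j)\le2^N\int f(z_j)\ell\,d\pi$. We may therefore differentiate the Poisson series term by term. The derivative is $d$ times the sum over $k$ of the expected difference between adding a point $m_k^+$ and adding a point $m_k$. Adding $m$ turns $Yf(\hat z_j)$ into $Y\,Z(\gamma m)f(M(\gamma m))$. The factor $Y$ restores $\mathbb E_t$, and symmetry of the messages removes the odd part. ∎

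**Consequences of Thm. 1.** Let $\sigma=y$ if $j=1$ and $\sigma=\omega$ if $j=2$. Let $\tau=y$ if $k=1$ and $\tau=\omega'$ if $k=2$. Under $\nu$, these signs have means $\hat z_j,\hat z_k$ and covariance $C_{jk}$. After reweighting by $1+x\tau$, the mean of $\sigma$ is $M(x)$ and the covariance is $(1-x^2)C_{jk}/Z(x)^2$. Thm. 1 gives the following bounds, which are immediate when $j=k=1$:

$$\Sigma_{jk}C_{jk}\ge0,\qquad|C_{jk}|\le|\Sigma_{jk}|\min\{1-\hat z_j^2,\ 1-\hat z_k^2\},\tag{2}$$

$$\frac{(1-x^2)\,|C_{jk}|}{Z(x)^2}\le|\Sigma_{jk}|\,\big(1-M(x)^2\big).\tag{3}$$

### B.3 Proof of Thm. 2 (Threshold)

**Above the Threshold.** Let $\Lambda>1$, so that $D>\Lambda/2>1/2$. Put $t_R=D\min_jq_{R,j}$. Since $\mathbf S_R\succeq t_R\mathbf I$ and $\boldsymbol\Gamma\preceq2\mathbf I$,

$$\boldsymbol\Gamma-\mathbf T_R\succeq t_R\boldsymbol\Gamma^2(\mathbf I+t_R\boldsymbol\Gamma)^{-1}\succeq\frac{t_R}{1+2t_R}\boldsymbol\Gamma^2.$$

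The diagonal entries of $\boldsymbol\Gamma^2$ equal $1+c^2$, so Lemma 3 gives $t_{R+1}\ge\Lambda t_R/(1+2t_R)$.

Since $\mathbf S_0\succeq\operatorname{diag}(0,D\varepsilon)$, it also gives $q_{1,2}\ge D\varepsilon/(1+D\varepsilon)\ge\varepsilon/3$. Hence $t_1\ge\Lambda\varepsilon/6$. Iterating $1/t_{R+1}\le(1/t_R+2)/\Lambda$ yields

$$\frac1{t_R}\le\frac2{\Lambda-1}+\frac6\varepsilon\Lambda^{-R}\qquad(R\ge1).\tag{4}$$

By Lemma 1, the inequality $1-|x|\le1-x^2$ on $[-1,1]$, and part 2 of Lemma 3,

$$\mathrm{Err}_{R+1}\le\frac1{2(1+t_R)}\le\frac1{\Lambda+1}+\frac3\varepsilon\Lambda^{-R}.$$

The last step holds because $1/(1+t)$ is increasing and 1-Lipschitz as a function of $1/t$. This proves part 1, which is trivial for fewer than two rounds.

**At and Below the Threshold.** Apply Lemma 4 with $f(x)=x^2$, $m_k=0$ and $m_k^+=M^+_{R,k'}$. By direct computation and (2),

$$H_{jk}(x)-H_{jk}(0)=\frac{x^2C_{jk}^2}{1-x^2\hat z_k^2}\le x^2\,\Sigma_{jk}C_{jk}.$$

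Therefore

$$q^+_{R+1,j}\le\eta+D\sum_kq^+_{R,k'}\int_0^1\mathbb E_t[\Gamma_{jk}V_{jk}]\,dt.$$

By (2), $\Gamma_{jk}V_{jk}\le\Gamma_{jk}^2$. For $j=k=1$, Lemma 3 gives the sharper bound $\mathbb E_tV_{11}\le1/(1+tDq^+_{R,2})$. Thus

$$\begin{aligned}q^+_{R+1,1}&\le\eta+Dc^2q^+_{R,1}+\log(1+Dq^+_{R,2}),\\ q^+_{R+1,2}&\le\eta+Dc^2q^+_{R,2}+Dq^+_{R,1}.\end{aligned}\tag{5}$$

Let $q_j^+=\lim_Rq^+_{R,j}$ and $s=Dq_2^+$. Adding the two inequalities in the limit gives

$$(1-\Lambda)(q_1^++q_2^+)+s-\log(1+s)\le2\eta.$$

If $\Lambda\le1$, then $s\le1$ and $s-\log(1+s)\ge s^2/4$, so $s\le\sqrt{8\eta}$. Also $Dc^2\le1/2$, so the first line of (5) gives $q_1^+\le2\eta+2s\le8\sqrt\eta$.

Since $|M^+_{R,1}|=1$ outside $\mathcal U$, we have $\mathbb E[(M^+_{R,1})^2\mid\mathcal U]\le q^+_{R,1}$. Part 2 now follows from Lemma 1 and Cauchy–Schwarz.

**Number of Rounds.** The derivation of (5) applies equally to $q_{R,j}$. Hence $q_{R+1,1}+q_{R+1,2}\le2\eta+\Lambda(q_{R,1}+q_{R,2})$. For $\Lambda>1$, this gives $q_{R,1}\le2\eta(R+1)\Lambda^R$, and part 3 follows as before. ∎

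### B.4 Proof of Thm. 3 (Bayes Optimality)

For $p\in\{1,\frac32,2\}$, let $\phi_p$ be the even function with $\phi_p(0)=0$ and $\phi_p''(x)=(1-x^2)^{-p}$. In each case below we choose $f_1,f_2$ among these functions and set

$$\Delta_{R,j}=\big(\mathbb Ef_j(M^+_{R,j})-\mathbb Ef_j(M_{R,j})\big)/v_j.$$

Then $0\le\Delta_{R,j}\le\mathbb Ef_j(z_j)/v_j$. The upper bound is at most $1$ when $p\le3/2$, because then $\phi_p(x)\le1-\sqrt{1-x^2}\le x^2$.

We have $f_1''\ge1$, $\mathbb E[M^+_{R,1}\mid\mathcal F_R]=M_{R,1}$ and $\Pr[\mathcal U]\ge1/2$. Lemma 1 therefore gives

$$\mathrm{Err}_R-\mathrm{Err}^*\le\tfrac12\sqrt{2\,\mathbb E(M^+_{R,1}-M_{R,1})^2}\le\sqrt{\Delta_{R,1}}.\tag{6}$$

It remains to show that $\Delta_{R,1}$ decays geometrically.

**The Recursion.** Suppose that for each posterior $\nu$ there are numbers $w_{jk}\ge0$ with

$$H_{jk}''(\gamma m)\le v_jv_k\,w_{jk}\,f''_{k'}(m)\qquad(|m|<1),\tag{7}$$

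where $H_{jk}$ is built from $f_j$. Then $\gamma^2v_jv_kw_{jk}f_{k'}(m)-H_{jk}(\gamma m)$ is convex in $m$. Apply Jensen's inequality to the martingale pair $(M_{R,k'},M^+_{R,k'})$, and use this pair in Lemma 4. This gives

$$\boldsymbol\Delta_{R+1}\le D\,\mathbf W_R\mathbf J\,\boldsymbol\Delta_R,\qquad(\mathbf W_R)_{jk}=\int_0^1\mathbb E_tw_{jk}\,dt,\qquad\mathbf J=\begin{pmatrix}0&1\\1&0\end{pmatrix}.\tag{8}$$

Every experiment in this interpolation includes $\mathcal F_{R+1}$, so Lemma 3 applies to it.

To verify (7), note that $(Zf(M))''=C_{jk}^2Z^{-3}f''(M)$. If $C_{jk}=0$, then $H_{jk}$ is constant. Otherwise, (3) gives

$$\big(Z\phi_p(M)\big)''(x)\le|\Sigma_{jk}|^p\,|C_{jk}|^{2-p}\,Z(x)^{2p-3}\,(1-x^2)^{-p}.\tag{9}$$

For $p=1$, taking even parts and using the sign condition in (2) yields

$$H_{jk}''(x)\le\frac{\Sigma_{jk}C_{jk}}{(1-x^2\hat z_k^2)(1-x^2)}.\tag{10}$$

**Case 1: $\Lambda\le1$.** Take $f_1=f_2=\phi_1$. By (10) and (2), condition (7) holds with $w_{jk}=\Gamma_{jk}^2$. When the root is labeled we may take $w_{11}=0$. Hence

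$$\mathbf W_R\mathbf J\le\begin{pmatrix}c^2&1-\varepsilon\\1&c^2\end{pmatrix}.$$

For $\mathbf e=(1-\varepsilon/2,\,1)^\top$, this gives $D\mathbf W_R\mathbf J\mathbf e\le D(1+c^2-\varepsilon/2)\mathbf e\le(1-\varepsilon/4)\mathbf e$. Since $\boldsymbol\Delta_0\le2\mathbf e$, we get $\Delta_{R,1}\le2(1-\varepsilon/4)^R$.

**Case 2: $\Lambda\ge30$.** Take $f_1=f_2=\phi_{3/2}$. By (9), condition (7) holds with $w_{jk}=|\Gamma_{jk}|^{3/2}|V_{jk}|^{1/2}$. By (2), $|V_{12}|\le|c|V_{11}$ and $V_{22}\le1$.

By (4), there is $R_0=O(\log(1/\varepsilon))$ such that $t_R\ge0.46\Lambda$ for all $R\ge R_0$. Lemma 3 then gives $\mathbb E_t\sqrt{V_{11}}\le\beta:=e^{-0.23\Lambda}$, so

$$\mathbf W_R\mathbf J\le\begin{pmatrix}c^2\beta&\beta\\1&c^2\beta\end{pmatrix}.$$

This matrix has eigenvector $\mathbf e=(1,\beta^{-1/2})^\top$ with eigenvalue $c^2\beta+\sqrt\beta$. Moreover,

$$D(c^2\beta+\sqrt\beta)\le\Lambda e^{-0.115\Lambda}\le0.96.$$

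Since $\boldsymbol\Delta_{R_0}\le\mathbf e$, we get $\Delta_{R_0+r,1}\le0.96^r$.

**Case 3: $\gamma^2\le1/2$.** By the first two cases we may assume $1<\Lambda<30$, so $1/2<D<30$. Take $f_1=f_2=\phi_1$. At $x=\gamma m$, the denominator in (10) is at least $(1-\gamma^2m^2)^2\ge1-m^2$. So (7) holds with $w_{jk}=\Gamma_{jk}V_{jk}$.

The numbers $s_{R,j}$ are nondecreasing in $R$ and lie in $[\varepsilon/2,31]$. Hence there is $R_0=O(\varepsilon^{-1}\log(1/\varepsilon))$ with

$$s_{R_0+1,j}\le(1+\varepsilon/124)\,s_{R_0,j}\qquad(j=1,2).$$

Write $\mathbf S,\mathbf T,s_j$ for the values at $R_0$, and put $\mathbf A=\boldsymbol\Gamma\circ\mathbf T$. This matrix is positive definite, and $A_{12}\ge0$ because $T_{12}$ has the sign of $c$. Lemma 3 and the Schur product theorem give

$$\mathbf 0\preceq\mathbf W_R\preceq\mathbf A\qquad(R\ge R_0).\tag{11}$$

The spectral radius of $\mathbf A\mathbf J$ is $\rho=A_{12}+\sqrt{A_{11}A_{22}}$. Use the AM–GM inequality, then the identity $\boldsymbol\Gamma\mathbf S\mathbf T=\boldsymbol\Gamma-\mathbf T$, then Lemma 3:

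$$2s_1s_2\,\rho\le\sum_{j,k}s_js_kA_{jk}=\operatorname{tr}(\mathbf S\boldsymbol\Gamma\mathbf S\mathbf T)=\operatorname{tr}\big(\mathbf S(\boldsymbol\Gamma-\mathbf T)\big)\le s_1q_{R_0+1,1}+s_2q_{R_0+1,2}.$$

By the definition of $\mathbf S_{R_0+1}$, it follows that

$$D\rho\le\frac12\Big(\frac{s_{R_0+1,2}}{s_2}+\frac{s_{R_0+1,1}-\varepsilon}{s_1}\Big)\le1+\frac\varepsilon{124}-\frac\varepsilon{62}=1-\frac\varepsilon{124}.\tag{12}$$

By (11), $\mathbf W_R=\mathbf A^{1/2}\mathbf K_R\mathbf A^{1/2}$ with $\|\mathbf K_R\|\le1$. The symmetric matrix $\mathbf A^{1/2}\mathbf J\mathbf A^{1/2}$ has norm $\rho$. A product of $r$ matrices $D\mathbf W_R\mathbf J$ with $R\ge R_0$ therefore has norm at most $D\|\mathbf A\|(D\rho)^{r-1}$, and $\|\mathbf A\|\le2$. These matrices have nonnegative entries, so (8) can be iterated:

$$\Delta_{R_0+r,1}\le60\sqrt2\,(1-\varepsilon/124)^{r-1}.$$

**Case 4: $d\varepsilon\ge C_0$.** We may assume $1<\Lambda<30$ and $\gamma^2>1/2$. Then $v<2\mu<60/d\le60\varepsilon/C_0$, so $v\le1/16$ for large $C_0$. Take $f_1=\phi_1$ and $f_2=\phi_2$, that is, $f_2(x)=\frac12x\operatorname{artanh}x$. All implied constants below are absolute.

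*Bounded starting value.* Put $K=a+b$. The Beta moments give $1/(K+1)\le v$ and $(a-b)^2/K^2\le v$. In particular $a,b>1$, and

$$2\,\mathbb Ef_2(\theta)\le\mathbb E\frac{\theta^2}{1-\theta^2}=\frac{(K-1)(K-2)}{(K-2)^2-(a-b)^2}-1=O(v).$$

Hence $\Delta_{R,j}=O(1)$ for all $R$.

*Two refinements of (2) and (3).* Write $\hat\theta=\hat z_2$. The first refinement is

$$|C_{jk}|\le2\,|\Sigma_{jk}|\,(1-\hat\theta^2)^{j+k-2}.\tag{13}$$

Only $j=k=2$ is not covered by (2). In that case, let $\mathrm{OR}$ be the odds ratio of $(\omega,\omega')$, so that $C_{22}=4(\mathrm{OR}-1)p_{+-}^2$. Here $p_{+-}\le(1-\hat\theta^2)/4$, and Thm. 1 gives $\mathrm{OR}-1\le4v/(1-v)^2$. This proves (13).

For the second refinement, let $j=2$. Both $M(x)$ and $\hat\theta$ lie between the two values $\mathbb E_\nu[\sigma\mid\tau=\pm1]$. (If $\tau$ is constant, they are equal.) By Thm. 1, $u=\operatorname{artanh}M(x)-\operatorname{artanh}\hat\theta$ satisfies $|u|\le2\operatorname{artanh}|\Sigma_{2k}|=O(\sqrt v)$. Hence

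$$\frac{1-\hat\theta^2}{1-M(x)^2}=(\cosh u+\hat\theta\sinh u)^2\le1+O(v+\hat\theta^2).\tag{14}$$

*Verifying (7).* For $j=1$, the bound (10) applies unchanged. For $j=2$, replacing $\phi_1$ by $\phi_2$ multiplies the second derivative by $1/(1-M(x)^2)$, which (14) bounds uniformly in $x$.

At $x=\gamma m$, the reciprocal of the denominator in (10) is at most $f_2''(m)$ if $k=1$. It is at most $f_1''(m)/(1-\hat\theta^2)$ if $k=2$. Together these give

$$\frac{H_{jk}''(\gamma m)}{f_{k'}''(m)}\le\frac{\Sigma_{jk}C_{jk}\,\big(1+O(v+\hat\theta^2)\big)}{(1-\hat\theta^2)^{j+k-2}}\le\Sigma_{jk}C_{jk}+\Sigma_{jk}^2\,O(v+\hat\theta^2).$$

The last step uses (13) and $1-(1-\hat\theta^2)^{j+k-2}\le2\hat\theta^2$.

*Contraction.* Since $\mathbb E_t\hat\theta^2\le v$, inequality (8) holds with the matrix $\mathbf W_R$ of Case 3 increased by $C_1v\,\mathbf 1\mathbf 1^\top$, for an absolute constant $C_1$. The derivations of (11) and (12) did not use the bound on $\gamma$. So (11) holds with $\mathbf A$ increased by the same matrix.

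We have $\mathbf S\preceq31\,\mathbf I\preceq62\,\boldsymbol\Gamma^{-1}$, so $A_{jj}=T_{jj}\in[1/63,1]$. The perturbation therefore changes $D\rho$ by $O(v)=O(\varepsilon/C_0)$. For large $C_0$, (12) becomes $D\rho\le1-\varepsilon/248$. As in Case 3, $\Delta_{R_0+r,1}=O\big((1-\varepsilon/248)^r\big)$.

In all four cases, $\Delta_{R,1}\le\delta^2$ once $R\ge C_0\varepsilon^{-1}\log\frac1{\varepsilon\delta}$ and $C_0$ is large enough. The theorem follows from (6). ∎

## C Further Related Work

**Thresholds.** The condition $\Lambda>1$ is the Kesten–Stigum (1966) condition for our model. Its sufficiency follows the classical linear-estimator argument, which Cai et al. (2016) used for partially labeled SBMs. The new content of Thm. 2 is its necessity. Florescu & Perkins (2016) found the threshold of a bipartite SBM, which can be read as a model with two-valued preferences on a separate set of nodes. Here preferences are continuous, and each is correlated with a label on the same node.

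An in-neighborhood can also be viewed as a hyperedge of unbounded size. In the two-class hypergraph SBM, the Kesten–Stigum condition is sharp for sizes 3 and 4 (Gu, 2026), but fails to be sharp for some parameters at every size from 5 on (Gu & Pandey, 2024). Sharpness in our setting thus does not follow from having two symmetric classes. Bounding information by adding one observation at a time is in the spirit of Evans et al. (2000) and Abbe & Boix-Adserà (2020).

**Optimality of Local Algorithms.** Kanade et al. (2016) and Mossel & Xu (2016) studied this question for the symmetric SBM, and we use their comparison between a local posterior and one with a revealed boundary. Contracting a potential between these two posteriors, with the Bhattacharyya potential at high signal, follows Abbe et al. (2021). Cases 1 and 2 extend that approach by means of Thm. 1.

Yu & Polyanskiy (2022) settled the symmetric SBM for all parameters through a comparison of binary-input channels. Our nodes have a continuous state and emit two coupled messages, and Cases 3 and 4 rely instead on (11) and (12). Local optimality can fail in asymmetric two-class models (Stegehuis & Massoulié, 2018). Baranwal (2026) studies the value of depth for a linearized rule in the contextual SBM.

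**Correlation Inequalities.** For ferromagnetic Ising models, correlations are largest at zero external field. This was proved on trees by Berger et al. (2005) and on all graphs by Ding et al. (2021). Thm. 1 is an analogue for a mixture of two Pólya urns, whose interactions are not pairwise. Lemma 2 is a unit-step form of log-concavity preservation by the Beta operator. Badía, Lee & Sangüesa study that preservation property for monotone log-concave functions.
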